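# Linear Convergence of Dual Positive Definite Sparse Covariance Estimation via Two Eigenbases

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse covariance estimators are often kept positive definite by a logarithmic barrier. Li, Xia, and Zhao (2026) solve the resulting problem with a dual proximal gradient method (DPGM), and their main theorem gives an explicit linear convergence rate. Their analysis goes through the smoothness and strong concavity of the dual objective. In this paper, we give a short proof that never differentiates the dual objective. When the difference of two dual points is written in the eigenbases of the two associated covariance matrices, a gradient step multiplies each coordinate by an explicit scalar. This identity yields the contraction with the original constants, and the contraction in turn yields the existence and uniqueness of the solution. The bound holds for every positive step size from the second step on. It also holds at the first step if the starting point is dual feasible or the step is small enough. A $3\times3$ example shows that the first step needs such a proviso.

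## 1 Introduction

Covariance matrices are inputs to dimension reduction, classification, and portfolio design. With many variables and few samples, one usually asks for an estimate that is both sparse and positive definite. Rothman (2012) obtains both properties from the positive definite sparse covariance estimation (PDSCE) problem, whose weighted form is

$$
\min_{\Sigma\in\mathbb S^d_{++}}\ F(\Sigma):=\frac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1. \tag{1}
$$

Here $S$ is the sample covariance matrix, $W$ is a nonnegative weight matrix, and $\tau>0$.

Problem (1) has been solved in the primal space by block coordinate minimization (Rothman 2012), by a proximal Newton method (Kyrillidis et al. 2014), and by a proximal gradient method (Wei and Zhao 2023). Li, Xia, and Zhao (2026), hereafter LXZ, work in the dual space instead. Their main result, Theorem 5 of LXZ, bounds the contraction factor of DPGM for a given step size. It also identifies the step that minimizes this bound and gives the resulting iteration complexity.

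In this paper, we prove that theorem from one algebraic identity. We use no result of LXZ, and we recover their eigenvalue bounds for the solution and their primal rate along the way. The outside facts we need are the spectral theorem, Banach's fixed-point theorem, and the convexity and gradient of $-\log\det$. Computing in two eigenbases is a classical device of matrix analysis, credited in Section 4. Our contribution is to show that it replaces the curvature analysis of DPGM entirely.

We also make two points in the original statement precise. First, variable step sizes give linear convergence when their contraction factors stay uniformly below one. Second, LXZ assert their inequality "for some step size." We prove it for every step size at all iterations $t\ge1$. At $t=0$, we prove it for every step size if the starting point obeys the eigenvalue bounds, and for all small step sizes otherwise. Section 7 shows that, with the initialization printed in LXZ, it can fail at $t=0$ for the optimal step.

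## 2 Preliminaries

### Notations

We write $\mathbb S^d$ and $\mathbb S^d_{++}$ for the symmetric and the positive definite $d\times d$ matrices, and $\lambda_1\ge\dots\ge\lambda_d$ for eigenvalues. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\circ$ is the entrywise product. We take $W$ to be symmetric, since (1) depends only on its symmetric part. Let

$$
\mathcal B=\{\Gamma\in\mathbb S^d: |\Gamma_{ij}|\le W_{ij}\ \text{for all } i,j\},
$$

and let $\mathcal P_W$ clip entry $(i,j)$ to $[-W_{ij},W_{ij}]$. Clipping is 1-Lipschitz in each entry, so $\mathcal P_W$ is 1-Lipschitz in the Frobenius norm.

### The dual problem and DPGM

The increasing function $J(s)=\frac12\big(s+\sqrt{s^2+4\tau}\big)$ gives the positive solution $x$ of $x-\tau/x=s$. For $\Gamma\in\mathbb S^d$, let $\Sigma(\Gamma)$ be obtained by applying $J$ to the eigenvalues of $S-\Gamma$. Then $\Sigma(\Gamma)\succ0$ and

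$$
\Gamma=S-\Sigma(\Gamma)+\tau\,\Sigma(\Gamma)^{-1}. \tag{2}
$$

Put $f(\Sigma)=\frac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma$. Equation (2) says that $\Sigma(\Gamma)$ is a stationary point of the strictly convex function $f+\langle\Gamma,\cdot\rangle$, and hence its only minimizer. The dual problem is

$$
\max_{\Gamma\in\mathcal B}\ h(\Gamma):=\min_{\Sigma\in\mathbb S^d_{++}}\{f(\Sigma)+\langle\Gamma,\Sigma\rangle\}. \tag{3}
$$

Given $\Gamma_0\in\mathbb S^d$ and step sizes $\eta_t>0$, DPGM computes

$$
\Gamma_{t+1}=T_{\eta_t}(\Gamma_t),\qquad T_\eta(\Gamma):=\mathcal P_W\big(\Gamma+\eta\,\Sigma(\Gamma)\big), \tag{4}
$$

with primal iterates $\Sigma_t=\Sigma(\Gamma_t)$. The constants of LXZ are

$$
\alpha=J\big(\lambda_d(S)-d\|W\|_\infty\big),\qquad \beta=J\big(\lambda_1(S)+d\|W\|_\infty\big),
$$

$$
L=1+\frac{\tau}{\alpha^2},\qquad \mu=1+\frac{\tau}{\beta^2},\qquad
q(\eta)=\max\left\{\Big|1-\frac{\eta}{L}\Big|,\ \Big|1-\frac{\eta}{\mu}\Big|\right\}.
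$$

Note that $1\le\mu\le L$, $1/L=\alpha^2/(\alpha^2+\tau)$, and $1/\mu=\beta^2/(\beta^2+\tau)$.

## 3 Eigenvalue bounds on the dual feasible set

Define $\mathcal C=\{\Gamma\in\mathbb S^d:\ \alpha I\preceq\Sigma(\Gamma)\preceq\beta I\}$.

**Lemma 1.** *We have $\mathcal B\subseteq\mathcal C$.*

*Proof.* If $\Gamma\in\mathcal B$, then $\|\Gamma\|_2\le\|\Gamma\|_F\le d\|W\|_\infty$. The eigenvalues of $S-\Gamma$ therefore lie in $[\lambda_d(S)-d\|W\|_\infty,\ \lambda_1(S)+d\|W\|_\infty]$, and $J$ maps this interval into $[\alpha,\beta]$. ∎

## 4 Existing Analyses

Before giving the argument, we review the two lines of work closest to it.

### Curvature and Jacobian bounds

LXZ first bound the spectrum of the solution (their Theorem 1). They then establish that $h$ is smooth and strongly concave on $\mathcal C$ and that the iterates remain there (their Lemma 4), and from this they obtain the contraction. Their setup also uses the formula $\nabla h(\Gamma)=\Sigma(\Gamma)$ and strong duality. The version available to us does not print the proofs, so we compare with this stated chain of results. Li and Zhao (2025) also report global linear convergence of a dual method for Rothman's estimator; we have not examined their proof.

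Bounds of the same form were proved earlier for the graphical lasso, by Guillot et al. (2012) in the primal space and by Dalal and Rajaratnam (2014) in the dual space. Guillot et al. treat the optimum as a fixed point and discard the proximal map by nonexpansiveness. We keep both of these standard steps. They then apply the mean value inequality to the Jacobian of the gradient step. For PDSCE, this would mean differentiating the matrix function $\Gamma\mapsto\Sigma(\Gamma)$ and bounding the spectrum of its derivative along a segment. Table 1 shows what replaces each step.

| Task | Curvature or Jacobian route | This paper |
|---|---|---|
| Gradient of $h$ | Differentiate a minimum value | Not needed |
| Curvature of $h$ | Two-sided smoothness and concavity bounds | Not needed |
| Contraction | Mean value inequality or a general convergence theorem | Identity (5) |
| Existence and strong duality | Convex duality theory | Fixed point of the same contraction |

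Table 1: Ingredients of the convergence proof.

### Lipschitz functions of matrices

If a scalar function $\varphi$ is $k$-Lipschitz on the spectra of two symmetric matrices $A$ and $B$, then $\|\varphi(A)-\varphi(B)\|_F\le k\|A-B\|_F$ (Kittaneh 1985; see also Bhatia 1997, Section VII.5, and Wihler 2009). The elementary proof pairs eigenvectors of $A$ with eigenvectors of $B$. Lemma 2 below is an instance of this inequality, with $\varphi(s)=s-\eta J(s)$, and we borrow the pairing idea. We prove the lemma directly. By (2), the difference quotients of $J$ are rational in the eigenvalues of $\Sigma(\Gamma)$, so even the scalar derivative of $J$ is unnecessary.

## 5 Proposed Argument: Two Eigenbases

The following lemma carries the whole rate analysis.

**Lemma 2.** *For all $\Gamma,\Gamma'\in\mathcal C$ and $\eta>0$,*

$$
\|T_\eta(\Gamma)-T_\eta(\Gamma')\|_F\le q(\eta)\,\|\Gamma-\Gamma'\|_F
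\quad\text{and}\quad
\|\Sigma(\Gamma)-\Sigma(\Gamma')\|_F\le\|\Gamma-\Gamma'\|_F .
$$

*Proof.* Let $X=\Sigma(\Gamma)$ and $Y=\Sigma(\Gamma')$. Choose orthonormal eigenbases with $Xu_i=x_iu_i$ and $Yv_j=y_jv_j$. Then $u_i^\top(X-Y)v_j=(x_i-y_j)\,u_i^\top v_j$, and (2) gives

$$
u_i^\top(\Gamma'-\Gamma)v_j=\Big(x_i-\frac{\tau}{x_i}-y_j+\frac{\tau}{y_j}\Big)u_i^\top v_j
=k_{ij}\;u_i^\top(X-Y)v_j,\qquad k_{ij}:=1+\frac{\tau}{x_iy_j}. \tag{5}
$$

Consequently,

$$
u_i^\top\big[(\Gamma+\eta X)-(\Gamma'+\eta Y)\big]v_j=\Big(1-\frac{\eta}{k_{ij}}\Big)\,u_i^\top(\Gamma-\Gamma')v_j. \tag{6}
$$

Since $x_i,y_j\in[\alpha,\beta]$, we have $k_{ij}\in[\mu,L]$, so $|1-\eta/k_{ij}|\le q(\eta)$. Every matrix $M$ satisfies $\|M\|_F^2=\sum_{i,j}(u_i^\top Mv_j)^2$. Squaring and summing (6), and recalling that $\mathcal P_W$ is 1-Lipschitz, gives the first claim. Squaring and summing (5), with $k_{ij}\ge1$, gives the second. ∎

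The same contraction produces the solution.

**Lemma 3.** *Problems (3) and (1) have unique solutions $\widehat\Gamma$ and $\widehat\Sigma=\Sigma(\widehat\Gamma)$. Moreover, $T_\eta(\widehat\Gamma)=\widehat\Gamma$ for every $\eta>0$.*

*Proof.* By Lemmas 1 and 2, $T_1$ contracts the closed set $\mathcal B$ into itself with factor $q(1)=1-1/L<1$. By Banach's theorem it has a fixed point $\widehat\Gamma\in\mathcal B$. Put $\widehat\Sigma=\Sigma(\widehat\Gamma)$. Read entry by entry, the equation $T_\eta(\widehat\Gamma)=\widehat\Gamma$ says that $\widehat\Gamma_{ij}=W_{ij}\operatorname{sign}\widehat\Sigma_{ij}$ whenever $\widehat\Sigma_{ij}\ne0$. This condition does not involve $\eta$, so $\widehat\Gamma$ is fixed by every $T_\eta$. It also gives $\langle\widehat\Gamma,\widehat\Sigma\rangle=\|W\circ\widehat\Sigma\|_1$, that is, $h(\widehat\Gamma)=F(\widehat\Sigma)$.

For any $\Gamma\in\mathcal B$ and $\Sigma\succ0$,

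$$
h(\Gamma)\le f(\Sigma)+\langle\Gamma,\Sigma\rangle\le F(\Sigma),
$$

and the first inequality is strict unless $\Sigma=\Sigma(\Gamma)$. Hence $\widehat\Gamma$ and $\widehat\Sigma$ are optimal. Every optimal pair has $h(\Gamma)=F(\Sigma)$, and so $\Sigma=\Sigma(\Gamma)$. Taking $\Gamma=\widehat\Gamma$ shows that the primal solution is unique, and then (2) determines the dual solution. ∎

Lemmas 1 and 3 together give $\alpha I\preceq\widehat\Sigma\preceq\beta I$, which is Theorem 1 of LXZ.

## 6 Convergence Analysis

We can now prove Theorem 5 of LXZ.

**Theorem 4.** *Run (4) from any $\Gamma_0\in\mathbb S^d$ with any step sizes $\eta_t>0$. Then*

$$
\|\Gamma_{t+1}-\widehat\Gamma\|_F\le
\max\left\{\Big|1-\eta_t\frac{\alpha^2}{\alpha^2+\tau}\Big|,\ \Big|1-\eta_t\frac{\beta^2}{\beta^2+\tau}\Big|\right\}\|\Gamma_t-\widehat\Gamma\|_F \tag{7}
$$

*for all $t\ge1$. At $t=0$, (7) holds for every $\eta_0>0$ if $\Gamma_0\in\mathcal C$ (in particular if $\Gamma_0\in\mathcal B$), and for all sufficiently small $\eta_0>0$ otherwise. In addition:*

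1. *The iterates converge linearly whenever $\sup_t q(\eta_t)<1$. For a constant step $\eta$, this condition reads $q(\eta)<1$, or equivalently $\eta<2\mu$.*

2. *The factor $q(\eta)$ is minimized at*
$$
\eta^\star=2\Big(\frac{\alpha^2}{\alpha^2+\tau}+\frac{\beta^2}{\beta^2+\tau}\Big)^{-1},\qquad\text{where}\qquad q(\eta^\star)=\rho:=\frac{L-\mu}{L+\mu}.
$$
*With $\eta_t\equiv\eta^\star$ and $0<\epsilon<1$, we have $\|\Gamma_{t+1}-\widehat\Gamma\|_F^2\le\epsilon\,\|\Gamma_1-\widehat\Gamma\|_F^2$ for all $t\ge\frac14L\mu^{-1}\log\frac1\epsilon$. The iteration complexity is thus $\mathcal O\big(L\mu^{-1}\log\frac1\epsilon\big)$.*

*Proof.* The factor in (7) is $q(\eta_t)$. By Lemma 1, $\mathcal C$ contains $\widehat\Gamma$ and every $\Gamma_t$ with $t\ge1$. Whenever $\Gamma_t\in\mathcal C$, Lemmas 2 and 3 give

$$
\|\Gamma_{t+1}-\widehat\Gamma\|_F=\|T_{\eta_t}(\Gamma_t)-T_{\eta_t}(\widehat\Gamma)\|_F\le q(\eta_t)\|\Gamma_t-\widehat\Gamma\|_F .
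$$

If $\Gamma_0\notin\mathcal C$, then $\Gamma_0\notin\mathcal B$, so clipping strictly helps: $\|\mathcal P_W(\Gamma_0)-\widehat\Gamma\|_F<\|\Gamma_0-\widehat\Gamma\|_F$. These two numbers are the limits of the two sides of (7) as $\eta_0\downarrow0$, so (7) holds for small $\eta_0$.

Item 1 follows by iterating (7). For item 2, note that

$$
(L+\mu)\,q(\eta)\ \ge\ L\Big(1-\frac\eta L\Big)+\mu\Big(\frac\eta\mu-1\Big)=L-\mu .
$$

Equality holds at $\eta^\star=2L\mu/(L+\mu)$, where both brackets equal $\rho$. Finally, $(1-z)/(1+z)\le e^{-2z}$ on $[0,1]$. Taking $z=\mu/L$ gives $\rho^{2t}\le e^{-4t\mu/L}$. ∎

Since (7) holds for arbitrary steps, it covers those chosen by line search. Uniformity in item 1 cannot be dropped. From a feasible start, step $t$ moves the iterate by at most $\eta_t\sqrt d\,\beta$, so steps with a small finite sum need not approach $\widehat\Gamma$.

The primal rate, Corollary 6 of LXZ, follows at once.

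**Corollary 5.** *Let $\eta_t\equiv\eta^\star$. If $\Gamma_0\in\mathcal C$, then $\|\Sigma_t-\widehat\Sigma\|_F\le\rho^t\|\Gamma_0-\widehat\Gamma\|_F$ for all $t\ge0$. For arbitrary $\Gamma_0$, we have $\|\Sigma_t-\widehat\Sigma\|_F\le2\rho^{t-1}\|W\|_F$ for all $t\ge1$.*

*Proof.* Combine (7) with the second bound of Lemma 2. For the last claim, $\Gamma_1,\widehat\Gamma\in\mathcal B$ implies $\|\Gamma_1-\widehat\Gamma\|_F\le2\|W\|_F$. ∎

**The case $\tau=0$.** LXZ also allow $\tau=0$ in (1). Their constants are then defined only if $\alpha>0$. In that case $\Sigma(\Gamma)=S-\Gamma\succ0$ on $\mathcal C$, so (2) holds on $\mathcal C$. The proofs above use (2) nowhere else and apply unchanged.

## 7 Numerical Example

This section is not part of the proof. It shows that the proviso at $t=0$ is necessary. LXZ initialize with $\Gamma_0=D-S-\tau D^{-1}$, where $D=\operatorname{diag}(S)$. Their Lemma 4 places all iterates in $\mathcal C$, but this $\Gamma_0$ can lie outside it. Take

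$$
\tau=10^{-4},\qquad S=8I+N,\qquad N=\begin{pmatrix}0&0&3\\0&0&4\\3&4&0\end{pmatrix},
$$

with $W_{ij}=\frac12$ for $i\ne j$ and $W_{ii}=0$. Use the step $\eta^\star$.

The matrix $N$ has eigenvalues $\pm5$ and $0$, with eigenvectors $(3,4,\pm5)/\sqrt{50}$ and $(4,-3,0)/5$. Hence $\alpha=J(3/2)>1$ and $1\le\mu\le L<1+\tau$. It follows that $\eta^\star\ge1$ and $\rho<\tau$.

With $\delta=\tau/8$, we have $\Gamma_0=-N-\delta I$ and $S-\Gamma_0=(8+\delta)I+2N$. Using $J(s)\ge\max\{s,0\}$, and $J(s)\le s+\tau/s$ for $s>0$, we get

$$
\Sigma(\Gamma_0)_{12}=\frac6{25}\big[J(18+\delta)+J(-2+\delta)-2J(8+\delta)\big]\ge\frac6{25}(2-4\delta)>0.47 .
$$

Since $(\Gamma_0)_{12}=0$ and $\eta^\star\ge1$, this gives $(\Gamma_1)_{12}>0.47$.

On the other hand, (2) gives $\widehat\Gamma=T_1(\widehat\Gamma)=\mathcal P_W(S+\tau\widehat\Sigma^{-1})$. As $S_{12}=0$, we get $|\widehat\Gamma_{12}|\le\tau/\alpha<\tau$. Also $\|\Gamma_0-\widehat\Gamma\|_F\le\|\Gamma_0\|_F+\|W\|_F<9$. Therefore

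$$
\|\Gamma_1-\widehat\Gamma\|_F>0.46,\qquad\text{whereas}\qquad \rho\,\|\Gamma_0-\widehat\Gamma\|_F<0.001 .
$$

So (7) fails at $t=0$. By (5), $\|\Sigma_1-\widehat\Sigma\|_F>0.46/L$, so the first bound of Corollary 5 also needs its hypothesis. The defect concerns only the first iteration, and it disappears if $\Gamma_0$ is replaced by $\mathcal P_W(\Gamma_0)$.

## 8 Conclusion

We have derived the linear convergence of DPGM from the identity (5), without differentiating the dual objective or invoking duality theory. The identity gives the contraction factor of LXZ for every step size once an iterate is dual feasible, which happens after at most one step. The existence, uniqueness, and eigenvalue bounds of the solution, as well as the primal rate, follow from the same two lemmas that give the contraction.
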